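\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Min}{\operatorname{Min}}
\newcommand{\intK}{\operatorname{int}(K)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Barrier Newton Method of Polynomial Complexity for Set Optimization
Problems with Finitely Many Vector-Valued Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

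\begin{abstract}
In this paper, we study set optimization problems under the lower set less
relation whose objective consists of $p$ smooth vector-valued functions. For
strongly convex functions, Ghosh, Anshika, Ansari and Zhao gave a Newton method
whose regular accumulation points are stationary. Like the related descent
methods, it minimizes over a partition set at each iteration, and we show that
this subproblem is NP-hard. We then construct a barrier Newton method that never
forms the partition set and solves at most $p^2$ linear systems per iteration.
Its iterates are at least as good as the initial point up to a prescribed
tolerance $\delta>0$, and all its accumulation points are stationary, with
neither regularity nor convexity assumed. After a number of iterations
polynomial in $p$, $1/\epsilon$ and $\log(1/\delta)$, it reaches a point that no
move of any length $r$ improves by more than $\epsilon r+\gamma r^2$. Here
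$\gamma$ is of order $\delta^{-1}\log(1/\delta)$ and is independent of
$\epsilon$. Under strong convexity, the whole sequence converges to a strict
local minimal solution, at a superlinear rate in general and a quadratic rate for
Lipschitz Hessians. For $C^3$ data and fixed $p$, we also obtain a global
iteration bound of order $\log\log(1/\epsilon)$. Finally, unless
$\mathrm{P}=\mathrm{NP}$, no polynomial-time method can take $\delta=0$ or make
$\gamma\delta$ smaller than a constant divided by the dimension.
\end{abstract}

\section{Introduction}
A set optimization problem has the form
\[
\text{minimize } F(x)\quad\text{over } x\in\R^n,
\]
where the values of $F$ are subsets of $\R^m$. Its solutions are defined by
comparing either single image vectors (the vector approach) or whole image sets
(the set approach); see \cite{KTZ}. We follow the set approach with the lower set
less relation and take $F(x)=\{f^1(x),\dots,f^p(x)\}$. Such problems describe the
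optimistic solutions of vector optimization problems with finitely many
scenarios \cite{BQT}.

The earlier methods can be arranged in three groups.
\begin{enumerate}
\item \emph{Scalarization, sorting, branch and bound, and derivative-free
methods} are reviewed in \cite{BQT}. A vectorization scheme is given in
\cite{EQR}.
\item \emph{Descent methods based on the partition set} began with the steepest
descent method of Bouza, Quintana and Tammer \cite{BQT}. Ghosh, Anshika, Ansari
and Zhao \cite{GAAZ} combined this framework with the multiobjective Newton
method of \cite{FGS}. Their main result \cite[Theorem 4.4]{GAAZ} states that, for
strongly convex $f^i$, an accumulation point is stationary if it is a regular
point of $F$. Their superlinear and quadratic rates
\cite[Theorems 4.6 and 4.8]{GAAZ} also assume regularity. Quasi-Newton and
trust-region methods followed \cite{GAYZ,GGTZ}.
\item \emph{First-order methods without regularity} have been studied recently.
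Raushan et al.\ report convergence results of this kind for a conjugate gradient
method \cite{RGP} and for proximal gradient methods \cite{RGAV}, the latter with
a rate $O(1/\sqrt k)$.
\end{enumerate}
The methods of \cite{BQT,GAAZ,RGAV,RGP} obtain each direction by minimizing over
the partition set, which can have $3^{p/3}$ elements. This subproblem is NP-hard
(Theorem \ref{hard}), so a bound on their iterations does not give a polynomial
bound on their running time. Moreover, for the algorithm of \cite{GAAZ},
regularity cannot be deleted from the convergence theorem
(Example \ref{example}).

In this article, we derive a Newton method that has neither limitation. Given an
initial point $x_0$ and a tolerance $\delta>0$, it keeps
$F(x_k)\prec^l F(x_0)+\delta e$, where $e$ is interior to the ordering cone. We
prove the following.
\begin{enumerate}[(i)]
\item Without regularity or convexity, every accumulation point is stationary.
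An approximately stationary point is found with a number of linear systems
polynomial in $p$, $1/\epsilon$ and $\log(1/\delta)$ (Theorem \ref{main}). Our
notion of approximate stationarity implies the stopping test of \cite{GAAZ} and,
unlike that test, passes to limits.
\item Under the standing assumption of \cite{GAAZ}, the whole sequence converges
at Newton rates to a strict local minimal solution (Theorem \ref{rates}). For
$C^3$ data there is also a global double logarithmic bound
(Theorem \ref{loglog}).
\item On a class of strongly convex quadratic problems, the guarantee in (i) is
attained in polynomial bit complexity. On the same class, it becomes NP-hard if
$\delta=0$ or if its dependence on $\delta$ is substantially improved
(Theorems \ref{bits} and \ref{hard}).
\end{enumerate}
To our knowledge, no earlier method for this problem combines a polynomial bound
on the total work with stationarity of its accumulation points. In exchange, our
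method decreases a potential function, and the sets $F(x_k)$ need not decrease at
every step.

Several ingredients are borrowed. The potential goes back to Huard's method of
centres \cite{Huard} with Renegar's weighting \cite{Renegar}, and it uses the
barriers of Nesterov and Nemirovskii \cite{NN}. It is a sum of pointwise minima, a
structure studied in \cite{DCWY,VG}. Trying nearly active pieces in order to reach
directionally stationary points is an idea of Pang, Razaviyayn and Alvarado
\cite{PRA}. Tian and So \cite{TS} showed that testing Fr\'echet stationarity of
max--min functions is co-NP-hard, and Theorem \ref{hard}(i) is the analogue for
set optimization. The main new step is Theorem \ref{certificate}, in which at most
$p^2$ Newton decrements control all the exponentially many ways in which $F(x')$
could dominate $F(x)$.

Section \ref{sec2} fixes the notation and the assumptions. Section \ref{sec3}
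develops the optimality conditions. The method and its analysis are in
Section \ref{sec4}. Section \ref{sec5} contains the example and the results on
computational complexity, and Section \ref{sec6} concludes.

\section{Preliminaries and Definitions}\label{sec2}
The following notation is used.
\begin{itemize}
\item $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are Euclidean.
\item $K\subset\R^m$ is a closed, convex, pointed and solid cone, and
$e\in\intK$ is fixed. We write $y\preceq y'$ if $y'-y\in K$, and $y\prec y'$ if
$y'-y\in\intK$.
\item $\Psi_e(v)=\min\{t: v\preceq te\}$ is the Gerstewitz function. It is
monotone and sublinear, and $\Psi_e(v+te)=\Psi_e(v)+t$ \cite{KTZ}. The formula
$|v|_e=\max\{\Psi_e(v),\Psi_e(-v)\}$ defines a norm.
\item $\Min(S,K)$ is the set of $\preceq$-minimal elements of $S$. If $S$ is
finite, then $S\subseteq\Min(S,K)+K$.
\item $\nabla f^i(x)^\top h\in\R^m$ and $h^\top\nabla^2f^i(x)h\in\R^m$ are the
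first and second derivatives of $f^i$ along $h$.
\end{itemize}

\begin{definition}(Lower set less relations \cite{KTZ}).
For $S,S'\subseteq\R^m$, we write $S\preceq^l S'$ if $S'\subseteq S+K$, and
$S\prec^l S'$ if $S'\subseteq S+\intK$.
\end{definition}

\begin{framed}\noindent
We consider the problem
\[
\preceq^l\text{--}\min_{x\in\R^n}F(x),\qquad F(x)=\{f^1(x),\dots,f^p(x)\}.
\tag{SOP}\label{SOP}
\]
A point $\bar x$ is \emph{weakly minimal} if no $x$ satisfies
$F(x)\prec^lF(\bar x)$. It is a \emph{strict local minimal solution} if no
$x\ne\bar x$ near $\bar x$ satisfies $F(x)\preceq^lF(\bar x)$.

We are given a point $x_0$, a number $\delta>0$ and a set of \emph{targets}
$Y=\{y_1,\dots,y_w\}$ with $F(x_0)+\delta e\preceq^lY$. The \emph{standard
targets} are $Y=\Min(F(x_0),K)+\delta e$. They are available for every $x_0$ and
$\delta$, and they have $w\le p$. We put $\Omega=\{x:F(x)\preceq^lY\}$, which is a
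closed set.

\begin{assumption}\label{A}
The functions $f^i$ are differentiable with locally Lipschitz Jacobians, and
$\Omega$ is bounded.
\end{assumption}

\begin{assumption}[the setting of \cite{GAAZ}]\label{B}
The functions $f^i$ are $C^2$, and there is $\rho>0$ such that
$h^\top\nabla^2f^i(x)h\succeq\rho\|h\|^2e$ for all $x,h\in\R^n$ and $i\in[p]$.
\end{assumption}
\end{framed}

Assumption \ref{A} holds throughout, and Assumption \ref{B} only where stated.
The second implies the first, since it makes each $\Psi_e\circ f^i$ coercive. By
compactness, there are positive constants $G,\Delta,L$ such that
\begin{gather}
|\nabla f^i(x)^\top h|_e\le G\|h\|,\qquad y_j-f^i(x)\preceq\Delta e,\label{GD}\\
|f^i(x')-f^i(x)-\nabla f^i(x)^\top(x'-x)|_e\le\tfrac L2\|x'-x\|^2\label{taylor}
\end{gather}
for all $x,x'\in\Omega$ and all $h,i,j$. Note that $\Delta\ge\delta$. Under
Assumption \ref{B}, we enlarge $L$ so that
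$h^\top\nabla^2f^i(x)h\preceq L\|h\|^2e$ on $\Omega$. Otherwise $\rho$ is any
fixed number in $(0,L]$. We set
\[
\kappa=L/\rho,\qquad \Gamma=(G^2+L\Delta)^{1/2}.
\]

\begin{definition}(Normal barrier \cite{NN}).
A convex $C^3$ function $B:\intK\to\R$ is a $\vartheta$-normal barrier for $K$ if
it tends to $+\infty$ at the boundary of $K$ and
\[
|D^3B(s)[v,v,v]|\le2\|v\|_s^3,\qquad B(ts)=B(s)-\vartheta\log t\quad(t>0),
\]
where $\|v\|_s=(v^\top\nabla^2B(s)v)^{1/2}$.
\end{definition}

For $K=\R^m_+$ one takes $B(s)=-\sum_r\log s_r$, with $\vartheta=m$. Every cone
$K$ as above has a normal barrier with $\vartheta=O(m)$ \cite[Section 2.5]{NN}. We
fix one and assume that it can be evaluated together with two derivatives. We put
$B=+\infty$ outside $\intK$ and $\lambda(s)=-\nabla B(s)$.

\begin{proposition}\emph{(See \cite[Sections 2.1 and 2.3]{NN} and
\cite[Chapter 4]{Nes}).}\label{barrier}
We have $\vartheta\ge1$. For $s\in\intK$, the function $\|\cdot\|_s$ is a norm,
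and the following hold.
\begin{enumerate}[(i)]
\item $\ip{\lambda(s)}{s}=\vartheta$, and
$|\ip{\lambda(s)}{v}|\le\sqrt\vartheta\,\|v\|_s$ for all $v$.
\item If $\|v\|_s\le\frac12$, then $s-v\in\intK$ and
$B(s-v)\le B(s)+\ip{\lambda(s)}{v}+\|v\|_s^2$.
\item $\|v\|_s\le\ip{\lambda(s)}{v}$ for all $v\in K$.
\end{enumerate}
\end{proposition}

By (iii), $B$ is strictly decreasing, that is, $B(s+v)<B(s)$ for
$v\in K\setminus\{0\}$. Applying (iii) to the two vectors $|v|_ee\pm v\in K$ and
using the triangle inequality, we also get
\begin{equation}\label{norm}
\|v\|_s\le\ip{\lambda(s)}{e}\,|v|_e\qquad\text{for all }v\in\R^m.
\end{equation}

\section{Optimality Conditions}\label{sec3}
In this section, we recall stationarity, introduce a quantitative form of it, and
derive a sufficient condition that does not involve the partition set.

\begin{definition}(Partition set and stationary points \cite{BQT,GAAZ}).
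Let $\Min(F(x),K)=\{r_1,\dots,r_{\omega(x)}\}$. The partition set at $x$ is
$P_x=\prod_{j=1}^{\omega(x)}\{i:f^i(x)=r_j\}$. Put
\[
\chi(x)=-\min_{a\in P_x}\ \min_{\|h\|\le1}\ \max_{j\in[\omega(x)]}
\Psi_e\big(\nabla f^{a_j}(x)^\top h\big)\ \ge 0 .
\]
The point $x$ is \emph{stationary} for \eqref{SOP} if $\chi(x)=0$.
\end{definition}

This is the notion used in \cite{GAAZ}; in \cite{BQT} it is called strong
stationarity. Both papers call $x$ \emph{regular} if every weakly minimal element
of $F(x)$ is minimal and $\omega$ is constant near $x$. At other points, $\chi$
can be positive although it tends to zero along a sequence converging to the
point (Example \ref{example}). We therefore use a stronger measure, modelled on
the proximal subgradient inequality.

\begin{definition}($(\epsilon,\gamma)$-stationary points).
Let $\epsilon,\gamma\ge0$. A point $x$ is $(\epsilon,\gamma)$-stationary if, for
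all $x'\in\R^n$ and $\tau\in\R$,
\[
F(x')+\tau e\preceq^lF(x)\quad\Longrightarrow\quad
\tau\le\epsilon\|x'-x\|+\gamma\|x'-x\|^2 .
\]
\end{definition}
The $(0,0)$-stationary points are exactly the weakly minimal points.

\begin{proposition}\label{relations}
\begin{enumerate}[(i)]
\item If $x$ is $(\epsilon,\gamma)$-stationary, then $\chi(x)\le\epsilon$.
\item If $x_k$ is $(\epsilon_k,\gamma)$-stationary, $\epsilon_k\to0$ and
$x_k\to\bar x$, then $\bar x$ is $(0,\gamma)$-stationary.
\item Under Assumption \ref{B}, every solution $(a,h)$ of the Newton subproblem of
\cite{GAAZ},
\begin{equation}\label{sub}
\min_{(a,h)\in P_x\times\R^n}\ \max_{j\in[\omega(x)]}
\Psi_e\big(\nabla f^{a_j}(x)^\top h+\tfrac12h^\top\nabla^2f^{a_j}(x)h\big),
\end{equation}
satisfies $\|h\|\le2\chi(x)/\rho$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $(a,h)$ attain $\chi(x)$. Then
$f^{a_j}(x+th)+(t\chi(x)-o(t))e\preceq r_j$ for all $j$ as $t\downarrow0$. Hence
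$F(x+th)+(t\chi(x)-o(t))e\preceq^lF(x)$, and so
$t\chi(x)-o(t)\le\epsilon t+\gamma t^2$.

(ii) Let $F(x')+\tau e\preceq^lF(\bar x)$ and
$\tau_k=\tau-\max_i|f^i(x_k)-f^i(\bar x)|_e$. Then
$F(x')+\tau_ke\preceq^lF(x_k)$, so
$\tau_k\le\epsilon_k\|x'-x_k\|+\gamma\|x'-x_k\|^2$. Now let $k\to\infty$.

(iii) The optimal value is at most $0$ and at least
$-\chi(x)\|h\|+\frac\rho2\|h\|^2$.
\end{proof}

The next lemma is a quantitative form of the sufficiency part of
\cite[Theorem 3.5]{BQT}.

\begin{lemma}\label{growth}
Let Assumption \ref{B} hold and let $\bar x$ be stationary. There are
$R,\tau_0>0$ such that, for $\|x-\bar x\|\le R$ and $0\le\tau\le\tau_0$,
\[
F(x)\preceq^lF(\bar x)+\tau e\quad\Longrightarrow\quad
\tfrac\rho2\|x-\bar x\|^2\le\tau .
\]
In particular, $\bar x$ is a strict local minimal solution.
\end{lemma}

\begin{proof}
Let $r_j$ be the minimal elements of $F(\bar x)$. Since $K$ is closed, we can
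choose $R$ and $\tau_0$ so that $f^i(x)\preceq r_j+\tau e$ forces
$f^i(\bar x)\preceq r_j$, that is, $f^i(\bar x)=r_j$. The premise therefore gives
$a\in P_{\bar x}$ with $f^{a_j}(x)\preceq f^{a_j}(\bar x)+\tau e$ for all $j$. By
strong convexity,
$\nabla f^{a_j}(\bar x)^\top(x-\bar x)+\frac\rho2\|x-\bar x\|^2e\preceq\tau e$. By
stationarity, $\Psi_e(\nabla f^{a_j}(\bar x)^\top(x-\bar x))\ge0$ for some $j$.
Applying $\Psi_e$ for this $j$ proves the claim.
\end{proof}

\begin{framed}\noindent
Next, we define the potential. Fix a weight $Q\ge1$ and write
$z=(x,\theta)\in\R^n\times\R$. The variable $\theta$ is a margin by which $F(x)$
beats the targets. An \emph{assignment} $b\in[p]^w$ attaches the function
$f^{b_j}$ to the target $y_j$. With the slacks $s_{ij}(z)=y_j-\theta e-f^i(x)$,
put
\begin{align*}
\varphi_b(z)&=\sum_{j=1}^wB\big(s_{b_jj}(z)\big)-Q\log\theta,\\
\varphi(z)&=\min_{b}\varphi_b(z)
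=\sum_{j=1}^w\min_{i\in[p]}B\big(s_{ij}(z)\big)-Q\log\theta,
\end{align*}
with the value $+\infty$ if $\theta\le0$. Let $D_b$ be the open set on which
$\varphi_b$ is finite. An assignment $a$ is \emph{active} at $z$ if
$\varphi_a(z)=\varphi(z)<\infty$. We denote by $N(a)$ the set of assignments that
differ from $a$ in at most one entry. It has at most $wp$ elements.
\end{framed}

Let $z\in D_b$, and write $s_j=s_{b_jj}(z)$, $\lambda_j=\lambda(s_j)$ and
$\Lambda_b=\sum_j\ip{\lambda_j}{e}$. Then
\begin{equation}\label{domain}
F(x)+\theta e\preceq^lY,\qquad x\in\Omega,\qquad 0<\theta\le\Delta,\qquad
s_j\preceq\Delta e .
\end{equation}
Thus $D_b$ is bounded and each term of $\varphi_b$ is bounded below on it. At the
boundary of $D_b$ some term tends to $+\infty$, so $\varphi_b$ has compact
sublevel sets. For $u=(h,\tau)\in\R^n\times\R$, put
$v_j(u)=\nabla f^{b_j}(x)^\top h+\tau e$. Then
\begin{equation}\label{grad}
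\ip{\nabla\varphi_b(z)}{u}=\sum_j\ip{\lambda_j}{v_j(u)}-Q\tau/\theta .
\end{equation}
Let $A_b$ be any symmetric $n\times n$ matrix with eigenvalues in $[\rho,L]$; it
may depend on $b$, on $z$ and on the iteration. Define a symmetric positive
definite matrix $H_b$ by
\begin{equation}\label{hess}
\|u\|_{H_b}^2=u^\top H_bu
=\sum_j\|v_j(u)\|_{s_j}^2+Q\tau^2/\theta^2+\Lambda_b\,h^\top A_bh .
\end{equation}
The \emph{direction} and the \emph{decrement} of $b$ at $z$ are
\[
u_b=-H_b^{-1}\nabla\varphi_b(z),\qquad \eta_b=\|u_b\|_{H_b}.
\]
Under Assumption \ref{B}, the \emph{Newton choice} of $A_b$ is given by
$h^\top A_bh=\Lambda_b^{-1}\sum_j\ip{\lambda_j}{h^\top\nabla^2f^{b_j}(x)h}$. Its
eigenvalues lie in $[\rho,L]$, and it gives $H_b=\nabla^2\varphi_b(z)$.

\begin{lemma}\label{estimates}
Let $z\in D_b$.
\begin{enumerate}[(i)]
\item $\Lambda_b\ge1/\Delta$, $\ \eta_b^2\le Q+w\vartheta$, and
$\|u_b\|^2\le(\Delta/\rho+\Delta^2)\,\eta_b^2$.
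\item If $\eta_b\le\frac13$, then $\Lambda_b\le2Q/\theta$ and
\[
|\ip{\nabla\varphi_b(z)}{(h,\tau)}|\le5\eta_b\,\frac Q\theta\,\Gamma\|h\|
\qquad\text{whenever }|\tau|\le G\|h\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{domain},
$1\le\vartheta=\ip{\lambda_j}{s_j}\le\Delta\ip{\lambda_j}{e}$. Next,
\eqref{grad}, Proposition \ref{barrier}(i) and the Cauchy--Schwarz inequality give
$\eta_b^2=-\ip{\nabla\varphi_b(z)}{u_b}\le\sqrt{Q+w\vartheta}\,\eta_b$. The third
bound follows from the last two terms of \eqref{hess}, since
$\Lambda_b\ge1/\Delta$ and $Q/\theta^2\ge1/\Delta^2$.

(ii) By \eqref{GD}, \eqref{norm} and (i),
\[
\|(h,0)\|_{H_b}^2\le(\Lambda_b^2G^2+\Lambda_bL)\|h\|^2
\le\Lambda_b^2\Gamma^2\|h\|^2,\qquad
\|(0,1)\|_{H_b}\le\Lambda_b+Q/\theta .
\]
Also $|\ip{\nabla\varphi_b(z)}{u}|\le\eta_b\|u\|_{H_b}$ for every $u$. For
$u=(0,1)$ this gives $\Lambda_b-Q/\theta\le\frac13(\Lambda_b+Q/\theta)$, so
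$\Lambda_b\le2Q/\theta$. It follows that
$\|(h,\tau)\|_{H_b}\le(Q/\theta)(2\Gamma\|h\|+3|\tau|)\le5(Q/\theta)\Gamma\|h\|$.
\end{proof}

Now we give the sufficient condition on which the method rests.

\begin{theorem}\emph{(Certificate from single exchanges).}\label{certificate}
Let $a$ be active at $z=(x,\theta)$, and let $c\in(0,1]$ and $d\ge0$. Suppose that
\begin{equation}\label{test}
c\min\{\eta_b^2,1\}\le\varphi_b(z)-\varphi(z)+d
\qquad\text{for all }b\in N(a)\text{ with }z\in D_b .
\end{equation}
Then $x$ is $(\epsilon,\gamma)$-stationary with $\epsilon=10w\Gamma\sqrt{d/c}$ and
$\gamma=73wQ\Gamma^2/(c\theta)$.
\end{theorem}

\begin{proof}
Let $F(x')+\tau'e\preceq^lF(x)$. Put $h=x'-x$ and $\tau=\tau'-\frac L2\|h\|^2$.
Since $L\le\Gamma^2/\theta$, it suffices to prove
\begin{equation}\label{goal}
\tau\le\epsilon\|h\|+\frac{72wQ\Gamma^2}{c\theta}\|h\|^2 .
\end{equation}
We may assume $\tau>0$, and then $x'\in\Omega$. For each $j\in[w]$, choose $b_j$
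with $f^{b_j}(x')+\tau'e\preceq f^{a_j}(x)$. Write $s_j=s_{a_jj}(z)$,
$s_j'=s_{b_jj}(z)$ and $v_j=\nabla f^{b_j}(x)^\top h+\tau e$. By \eqref{taylor} and
\eqref{GD},
\begin{equation}\label{slack}
s_j'-v_j\succeq s_j,\qquad s_j'\succeq s_j+(\tau-G\|h\|)e .
\end{equation}
As $a$ is active, $B(s_j')\ge B(s_j)$. Since $B$ is strictly decreasing, we
conclude that $\tau\le G\|h\|$.

If $d>c/18$, then $\epsilon\ge G$ and \eqref{goal} follows. So let $d\le c/18$.
Then \eqref{test} gives $\eta_a^2\le d/c\le\frac19$, and Lemma \ref{estimates}
gives $\Lambda_a\le2Q/\theta$. If $G\|h\|\Lambda_a>c/36$, then
$\tau\le G\|h\|\le36G^2\Lambda_a\|h\|^2/c$, and \eqref{goal} follows again.

It remains to treat the case $G\|h\|\Lambda_a\le c/36$. By \eqref{slack},
$s_j'\succeq s_j-G\|h\|e$. Hence Proposition \ref{barrier}(ii) and (iii) show that
$s_j'\in\intK$ and
\[
0\le g_j:=B(s_j')-B(s_j)\le2G\|h\|\Lambda_a\le c/18 .
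\]
Let $a[j]\in N(a)$ be obtained from $a$ by replacing $a_j$ with $b_j$. Then
$\varphi_{a[j]}(z)-\varphi(z)=g_j$, so \eqref{test} yields
$\eta_{a[j]}^2\le(g_j+d)/c\le\frac19$.

By \eqref{slack} and the monotonicity and convexity of $B$,
\[
B(s_j)\ge B(s_j'-v_j)\ge B(s_j')+\ip{\lambda(s_j')}{v_j}.
\]
We sum over $j$ and use \eqref{grad} for $b=(b_1,\dots,b_w)$ to obtain
\begin{equation}\label{summed}
\frac{Q\tau}\theta\le-\ip{\nabla\varphi_b(z)}{(h,\tau)}-\sum_jg_j .
\end{equation}
The assignment $b$ may differ from $a$ in every entry. However, each term of the
potential depends on at most one entry, and therefore
\[
\nabla\varphi_b(z)=\sum_{j=1}^w\nabla\varphi_{a[j]}(z)-(w-1)\nabla\varphi_a(z).
\]
Lemma \ref{estimates}(ii) applies to every gradient on the right. With
$X=5Q\Gamma\|h\|/\theta$, inequality \eqref{summed} gives
\[
\frac{Q\tau}\theta
\le2wX\sqrt{d/c}+\sum_j\Big(X\sqrt{g_j/c}-g_j\Big)
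\le2wX\sqrt{d/c}+\frac{wX^2}{4c}.
\]
Dividing by $Q/\theta$ proves \eqref{goal}.
\end{proof}

\section{Barrier Newton Method and Its Convergence Analysis}\label{sec4}
In this section, we state the method and analyze it. At each iterate we choose an
active assignment. For this assignment and for each single exchange of it, we
compute a Newton step with an Armijo line search. We then move to the best trial
point among those that give sufficient decrease of $\varphi$.

\begin{algorithm}[!htb]
\caption{Barrier Newton Method for \eqref{SOP}}\label{algo}
\begin{enumerate}[{Step} 1]
\item \textbf{Inputs}\\
Take $f^1,\dots,f^p$, the barrier $B$, the data $x_0,\delta,Y$, and a weight
$Q\ge1$.
\item \textbf{Initialization}\\
Choose $\beta\in(0,\frac12)$, $\nu\in(0,1)$ and a tolerance $\hat d>0$. Put
$z_0=(x_0,\delta/2)$ and $k=0$.
\item \textbf{Assign a function to each target}\\
For $j\in[w]$, choose $a^k_j\in\operatorname{argmin}_{i\in[p]}B(s_{ij}(z_k))$. Put
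$N_k=\{b\in N(a^k):z_k\in D_b\}$.
\item \textbf{Compute the trial points}\\
For each $b\in N_k$, compute $u_b$ and $\eta_b$ at $z_k$, and the largest
$t_b\in\{1,\nu,\nu^2,\dots\}$ with
\[
\varphi_b(z_k+t_bu_b)\le\varphi_b(z_k)-\beta t_b\eta_b^2 .
\]
\item \textbf{Select the next iterate}\\
Call $b\in N_k$ \emph{accepted} if
$\varphi_b(z_k+t_bu_b)\le\varphi(z_k)-\frac\beta2t_b\eta_b^2$. Let $b^k$ minimize
$\varphi_b(z_k+t_bu_b)$ over the accepted $b$. Put
\[
z_{k+1}=(x_{k+1},\theta_{k+1})=z_k+t_{b^k}u_{b^k},\qquad
d_k=\varphi(z_k)-\varphi(z_{k+1}).
\]
\item \textbf{Stopping test}\\
If $d_k\le\hat d$, return $x_k$. Otherwise increase $k$ by one and go to Step 3.
\end{enumerate}
\end{algorithm}

\begin{remark}
Suppose that a given point $\hat x$ must be improved with no tolerance, and that a
point $x_0$ with $F(x_0)\prec^lF(\hat x)$ is known. Then $Y=\Min(F(\hat x),K)$ is a
valid set of targets for some $\delta>0$. By Theorem \ref{main}(i) below, all
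iterates and accumulation points are then strictly better than $\hat x$. At a
nonstationary $\hat x$, one step of the method of \cite{BQT} supplies such an
$x_0$, so the partition set is needed at $\hat x$ only.
\end{remark}

\subsection{Convergence analysis}
We ignore the stopping test, so that the sequence is infinite. First, we show that
the line searches terminate.

\begin{proposition}\label{armijo}
Let $z\in D_b$ and $\bar t=\min\{1/(4\kappa),\,1/(3\sqrt\kappa\,\eta_b)\}$, where
$1/0=\infty$. Then
\begin{equation}\label{descent}
\varphi_b(z+tu_b)\le\varphi_b(z)-\tfrac t2\eta_b^2\qquad(0\le t\le\bar t).
\end{equation}
Consequently, each line search in Step 4 needs at most
$2+\log_{1/\nu}(4\kappa\sqrt{Q+w\vartheta})$ trials, and
$t_b\eta_b^2\ge\frac\nu{4\kappa}\min\{\eta_b^2,1\}$.
\end{proposition}

\begin{proof}
Write $u_b=(h,\tau)$ and $v_j=v_j(u_b)$. Put
\[
\alpha_0=\sqrt Q\,|\tau|/\theta,\qquad \alpha_j=\|v_j\|_{s_j},\qquad
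q_j=L\|h\|^2\ip{\lambda_j}{e}\qquad(j\in[w]),
\]
and let $\alpha^2=\sum_{j=0}^w\alpha_j^2$ and $q=\sum_{j=1}^wq_j$. By \eqref{hess},
$\alpha^2+q\le\kappa\eta_b^2$. For $t\in[0,\bar t]$ we thus have
$t\alpha\le\frac13$ and $t^2q\le\frac19$. In particular, $t|\tau|\le\theta/3$, and
$\tilde v_j(t)=tv_j+\frac L2t^2\|h\|^2e$ satisfies
\[
\|\tilde v_j(t)\|_{s_j}\le t\alpha_j+\tfrac12t^2q_j\le\tfrac12 .
\]

The set $T=\{t\in[0,\bar t]:z+tu_b\in D_b\}$ contains $0$ and is open in
$[0,\bar t]$. If $t$ lies in its closure, then $x+th\in\Omega$. So \eqref{taylor}
and Proposition \ref{barrier}(ii) give
\[
s_{b_jj}(z+tu_b)\succeq s_j-\tilde v_j(t)\in\intK ,
\]
and $t\in T$. Hence $T=[0,\bar t]$, and the last display holds on this interval.

We now apply Proposition \ref{barrier}(ii) to each barrier term, and the
inequality $-\log(1+r)\le-r+r^2$ for $|r|\le\frac12$ to the last term of
$\varphi_b$. This yields
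\begin{align*}
\varphi_b(z+tu_b)-\varphi_b(z)
&\le-t\eta_b^2+\tfrac12t^2q+t^2\alpha_0^2
+\sum_{j=1}^w\big(t\alpha_j+\tfrac12t^2q_j\big)^2\\
&\le-t\eta_b^2+\tfrac12t^2q+2t^2\alpha^2+\tfrac12t^4q^2
\le-t\eta_b^2+2\kappa t^2\eta_b^2 ,
\end{align*}
which proves \eqref{descent}. Since $\beta<\frac12$, we get $t_b\ge\nu\bar t$. The
remaining claims follow from this and Lemma \ref{estimates}(i).
\end{proof}

We have $\varphi(z_0)<\infty$, and the active assignment $a^k$ is always accepted.
So Algorithm \ref{algo} is well defined, and $d_k\ge0$. Put
\begin{equation}\label{constants}
c=\frac{\beta\nu}{8\kappa},\qquad
V=(Q+w\vartheta)\log\frac{2\Delta}\delta,\qquad
\theta_*=\frac\delta2\Big(\frac\delta{2\Delta}\Big)^{w\vartheta/Q},\qquad
\gamma=\frac{73wQ\Gamma^2}{c\,\theta_*}.
\end{equation}
We can now prove the main theorem.

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, let $\{x_k\}$ be generated by Algorithm \ref{algo},
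and put $\epsilon_k=10w\Gamma\sqrt{d_k/c}$.
\begin{enumerate}[(i)]
\item For every $k$, $F(x_k)+\theta_*e\preceq^lY$.
\item Every $x_k$ is $(\epsilon_k,\gamma)$-stationary, and
$\sum_k\epsilon_k^2\le100w^2\Gamma^2V/c$. Hence, for each $\epsilon>0$, all but at
most $100w^2\Gamma^2V/(c\epsilon^2)$ iterates are $(\epsilon,\gamma)$-stationary.
\item The sequence $\{x_k\}$ is bounded. Each of its accumulation points, regular
or not, is $(0,\gamma)$-stationary and hence stationary for \eqref{SOP}.
\end{enumerate}
Each iteration solves at most $wp$ positive definite linear systems of order
$n+1$. If $Q=\lceil w\vartheta\log_2(2\Delta/\delta)\rceil$, then
$\theta_*\ge\delta/4$. In that case, for fixed $\beta$ and $\nu$, the bound in (ii)
and the number $\gamma$ are respectively
\[
O\Big(\frac{\kappa\vartheta w^3\Gamma^2}{\epsilon^2}\log^2\frac{2\Delta}\delta\Big)
\qquad\text{and}\qquad
O\Big(\frac{\kappa\vartheta w^2\Gamma^2}{\delta}\log\frac{2\Delta}\delta\Big).
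\]
\end{theorem}

\begin{proof}
For each $j$, some $i$ has $s_{ij}(z_0)\succeq\frac\delta2e$. By \eqref{domain} and
the monotonicity of $B$, whenever $\varphi(z)<\infty$ we have
\[
\varphi(z_0)\le wB(\tfrac\delta2e)-Q\log\tfrac\delta2,\qquad
\varphi(z)\ge wB(\Delta e)-Q\log\theta .
\]
Since $B(\frac\delta2e)-B(\Delta e)=\vartheta\log(2\Delta/\delta)$ and
$\theta\le\Delta$, it follows that
\begin{equation}\label{range}
\varphi(z_0)-\inf\varphi\le V,\qquad\text{and}\qquad
\varphi(z)\le\varphi(z_0)\ \Longrightarrow\ \theta\ge\theta_* .
\end{equation}
Together with \eqref{domain}, this proves (i). It also gives $\sum_kd_k\le V$.

Let $b\in N_k$. If $b$ is accepted, then Step 5 gives
\begin{equation}\label{greedy}
\varphi(z_{k+1})\le\varphi_{b^k}(z_{k+1})\le\varphi_b(z_k+t_bu_b)
\le\varphi(z_k)-\tfrac\beta2t_b\eta_b^2 ,
\end{equation}
so $\frac\beta2t_b\eta_b^2\le d_k$. If $b$ is not accepted, then
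\[
\varphi(z_k)-\tfrac\beta2t_b\eta_b^2<\varphi_b(z_k+t_bu_b)
\le\varphi_b(z_k)-\beta t_b\eta_b^2,
\]
so $\frac\beta2t_b\eta_b^2<\varphi_b(z_k)-\varphi(z_k)$. By
Proposition \ref{armijo}, $\frac\beta2t_b\eta_b^2\ge c\min\{\eta_b^2,1\}$. Thus
\eqref{test} holds at $z_k$ with $d=d_k$. Theorem \ref{certificate} and
$\theta_k\ge\theta_*$ now give (ii).

The iterates lie in $\Omega$, and $\epsilon_k\to0$. So (iii) follows from
Proposition \ref{relations}(i) and (ii). The last assertions follow from
$|N_k|\le wp$ and \eqref{constants}.
\end{proof}

In particular, the tolerance $\hat d=c\epsilon^2/(100w^2\Gamma^2)$ makes the
algorithm return an $(\epsilon,\gamma)$-stationary point. Under
Assumption \ref{B}, the Newton direction of \cite{GAAZ} at this point has norm at
most $2\epsilon/\rho$, although the subproblem \eqref{sub} is never solved.

Next, we turn to the rate of convergence. In the rest of this section,
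Assumption \ref{B} holds and $A_b$ is the Newton choice. Then $D_b$ is convex and
$\nabla^2\varphi_b=H_b$ is positive definite. If $D_b\ne\emptyset$, the function
$\varphi_b$ has exactly one critical point, which is its minimizer.

\begin{theorem}\emph{(Superlinear and quadratic convergence).}\label{rates}
Under Assumption \ref{B}, the whole sequence $\{z_k\}$ converges to a point
$\bar z=(\bar x,\bar\theta)$, and $\bar x$ is a strict local minimal solution of
\eqref{SOP}. For large $k$, the step length is $1$ and
\[
\|z_{k+1}-\bar z\|=o(\|z_k-\bar z\|).
\]
If the Hessians $\nabla^2f^i$ are Lipschitz near $\bar x$, then
$\|z_{k+1}-\bar z\|=O(\|z_k-\bar z\|^2)$. Accordingly, $\{x_k\}$ converges
R-superlinearly or R-quadratically.
\end{theorem}

\begin{proof}
As $b^k$ is accepted, $c\min\{\eta_{b^k}^2,1\}\le d_k\to0$. So $\eta_{b^k}\to0$,
and $\|z_{k+1}-z_k\|\to0$ by Lemma \ref{estimates}(i).

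Suppose that $z_k\to\hat z$ along a subsequence on which $b^k=b$ is constant. Along
it, $z_{k+1}\to\hat z$ and $\varphi_b(z_{k+1})\le\varphi(z_0)$, so $\hat z\in D_b$.
The decrement is continuous on $D_b$, and therefore $\nabla\varphi_b(\hat z)=0$.
Thus every accumulation point minimizes one of the finitely many $\varphi_b$. A
bounded sequence with vanishing steps and finitely many accumulation points
converges, say to $\bar z$. Theorem \ref{main}(iii) and Lemma \ref{growth} show
that $\bar x$ is a strict local minimal solution.

The same argument shows that $\bar z$ is the minimizer of $\varphi_b$ for every $b$
selected infinitely often. For such $b$ and $z\to\bar z$, we have
\[
z+u_b-\bar z=\nabla^2\varphi_b(z)^{-1}\int_0^1
\big[\nabla^2\varphi_b(z)-\nabla^2\varphi_b(\bar z+t(z-\bar z))\big](z-\bar z)\,dt
=o(\|z-\bar z\|).
\]
If the $\nabla^2f^i$ are Lipschitz near $\bar x$, then $\nabla^2\varphi_b$ is
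Lipschitz near $\bar z$, because $B$ is $C^3$. The right side is then
$O(\|z-\bar z\|^2)$. By Taylor's formula,
$\varphi_b(z+u_b)-\varphi_b(z)=-\frac12\eta_b^2+o(\eta_b^2)$. Since
$\beta<\frac12$, we get $t_b=1$ near $\bar z$. For large $k$ only these finitely
many assignments are selected, so the estimates hold along the whole sequence.
\end{proof}

The next result shows that the limits of the method are dense in the set of
stationary points. The use of a scalar potential therefore excludes no part of the
solution set.

\begin{proposition}\label{dense}
Let Assumption \ref{B} hold and let $x_0$ be stationary. With the standard targets
and all sufficiently small $\delta$, the limit satisfies
$\|\bar x-x_0\|\le\sqrt{2\delta/\rho}$.
\end{proposition}

\begin{proof}
Take $R,\tau_0$ from Lemma \ref{growth} at $x_0$. Let $\delta\le\tau_0$ and
$\sqrt{2\delta/\rho}<R$. Then $\Omega$ contains no $x$ with
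$\sqrt{2\delta/\rho}<\|x-x_0\|\le R$. Each segment $[z_k,z_{k+1}]$ lies in the
convex set $D_{b^k}$. So the polygonal path through the points $x_k$ stays in
$\Omega$ and cannot cross this annulus.
\end{proof}

Finally, we give a nonasymptotic counterpart of the quadratic rate. We first
recall the classical analysis of Newton's method.

\begin{lemma}\emph{(See \cite[Section 9.6]{BV} and
\cite[Section 4.1]{Nes}).}\label{sc}
Let $g$ be a $C^3$ function on an open convex set, with positive definite Hessian
and compact sublevel sets, such that $|D^3g[u,u,u]|\le2(D^2g[u,u])^{3/2}$. Let
$z^+$ be obtained from $z$ by a Newton step with the line search of Step 4. Let
$\eta$ and $\eta^+$ be the Newton decrements at $z$ and $z^+$. Then
$g(z)-g(z^+)\ge\beta\nu\eta^2/(1+\eta)$. If $\eta\le(1-2\beta)/4$, then
\[
\eta^+\le2\eta^2\qquad\text{and}\qquad \eta^2/4\le g(z)-\min g\le\eta^2 .
\]
\end{lemma}

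\begin{theorem}\emph{(Global double logarithmic bound).}\label{loglog}
In addition to Assumption \ref{B}, let the $f^i$ be $C^3$ with
$|D^3f^i(x)[h,h,h]|_e\le M\|h\|^3$ on $\Omega$. Put
$\sigma=1+\frac M2\sqrt{\Delta/\rho^3}$. For $0<\epsilon\le\Gamma$, all but at most
\[
\frac{128\,\sigma^2V}{\beta\nu(1-2\beta)^2}
+p^w\Big(1+\log_2\log_2\frac{100w^2\Gamma^2}{c\,\epsilon^2}\Big)
\]
iterates are $(\epsilon,\gamma)$-stationary.
\end{theorem}

\begin{proof}
We first check that Lemma \ref{sc} applies to $\sigma^2\varphi_b$. Fix $z\in D_b$
and $u=(h,\tau)$, and let primes denote derivatives along $u$ at $z$. Put
$\phi_j=B\circ s_{b_jj}$, $\alpha_j=\|v_j(u)\|_{s_j}$ and
$q_j=\ip{\lambda_j}{h^\top\nabla^2f^{b_j}(x)h}$. Then $\phi_j''=\alpha_j^2+q_j$. By
Proposition \ref{barrier}(iii), $\|h^\top\nabla^2f^{b_j}(x)h\|_{s_j}\le q_j$. The
chain rule gives
\[
|\phi_j'''|\le2\alpha_j^3+3\alpha_jq_j+M\ip{\lambda_j}{e}\|h\|^3
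\le2(\phi_j'')^{3/2}+M\ip{\lambda_j}{e}\|h\|^3 .
\]
Since $Q\ge1$, the term $-Q\log\theta$ obeys the same bound with $M=0$. We sum
these bounds and use $\rho\Lambda_b\|h\|^2\le\varphi_b''$ and
$\Lambda_b\ge1/\Delta$. This gives
$|\varphi_b'''|\le2\sigma(\varphi_b'')^{3/2}$, as required.

Let $\hat d=c\epsilon^2/(100w^2\Gamma^2)$. By Theorem \ref{main}(ii), it suffices
to count the indices $k$ with $d_k>\hat d$. Let $\mu_k=\sigma\eta_{a^k}$ be the
Newton decrement of $\sigma^2\varphi_{a^k}$ at $z_k$, and let
$\bar\mu=(1-2\beta)/8$. Recall that \eqref{greedy} holds with $b=a^k$. We split the
indices into three classes.
\begin{enumerate}[(i)]
\item Let $\mu_k>\bar\mu$. By Lemma \ref{sc},
$\sigma^2d_k\ge\beta\nu\bar\mu^2/2$. As $\sum_kd_k\le V$, the number of such
indices is at most the first term of the bound.
\item Let $\hat d^{1/2}<\mu_k\le\bar\mu$. Suppose that $k<k'$ are two such indices
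with $a^k=a^{k'}=a$. Then
$\varphi_a(z_{k'})=\varphi(z_{k'})\le\varphi(z_{k+1})\le\varphi_a(z_k+t_au_a)$.
Lemma \ref{sc} gives $\mu_{k'}^2/4\le(2\mu_k^2)^2$, that is,
$4\mu_{k'}\le(4\mu_k)^2$. Since $4\bar\mu\le\frac12$, the $l$-th such index for $a$
has $\hat d^{1/2}<4\mu_k\le2^{-2^{l-1}}$. So each assignment accounts for at most
$\log_2\log_2(1/\hat d)$ indices.
\item Let $\mu_k\le\min\{\hat d^{1/2},\bar\mu\}$. Then
$\varphi(z_k)-\min\varphi_{a^k}\le\hat d<d_k$, so
$\varphi(z_{k+1})<\min\varphi_{a^k}$. Hence $a^k$ is never active again, and each
assignment accounts for at most one index.
\end{enumerate}
There are $p^w$ assignments, and the bound follows.
\end{proof}

\section{Demonstrations and Sharpness of the Results}\label{sec5}
In this section, we compare the two Newton methods on an example that can be
solved exactly. We then examine which guarantees are possible in polynomial time.
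No numerical experiments are reported. Coordinates of $x$ are written
$\xi_1,\dots,\xi_n$, and we take $K=\R^m_+$ and $e=(1,\dots,1)^\top$.

\begin{example}\label{example}
Let $n=m=p=2$, $\psi(\xi)=\frac12\xi^2+\frac14\xi^4$, and
\[
f^1(x)=\big(\tfrac12\xi_1^2+\xi_1\big)e+\psi(\xi_2)\begin{pmatrix}1\\2\end{pmatrix},
\qquad
f^2(x)=\big(\tfrac12\xi_1^2-\xi_1\big)e+\psi(\xi_2)\begin{pmatrix}2\\1\end{pmatrix}.
\]
Assumption \ref{B} holds with $\rho=1$. If $\xi_2\ne0$, all components have
negative derivative along $(0,-\xi_2)$. If $\xi_2=0$, the only minimal element of
$F(x)$ is $(\frac12\xi_1^2-|\xi_1|)e$. So the stationary points are $(\pm1,0)$, and
$\chi(0)=1$.

At $x=(0,\xi_2)$ with $\xi_2>0$, the two values are incomparable. The objective of
\eqref{sub} is $|h_1|+\frac12h_1^2+\max\{q,2q\}$, where
$q=\psi'(\xi_2)h_2+\frac12\psi''(\xi_2)h_2^2$. Its minimizer is
$h=(0,-\psi'(\xi_2)/\psi''(\xi_2))$, and the Armijo test of \cite{GAAZ} reduces to
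the scalar test for $\psi$. Moreover, $0<\psi'(\xi_2)/\psi''(\xi_2)<\xi_2$. The
algorithm of \cite{GAAZ} therefore stays on this half-line and performs the damped
Newton method for $\psi$. For all line search parameters, its iterates converge to
the nonstationary origin, while $\chi$ tends to zero along them. By
Theorem \ref{rates}, Algorithm \ref{algo} converges at a quadratic rate to $(1,0)$
or $(-1,0)$ from every initial point.
\end{example}

Next, let $\mathcal Q$ be the class of problems in which every component of every
$f^i$ has the form $\frac12\|x\|^2+\ip{l}{x}+l_0$, with $l\in\mathbb Z^n$ and
$l_0\in\mathbb Z$. Let $U\ge1$ be an integer bound on all $\|l\|$ and $|l_0|$. We
take $x_0=0$.

\begin{theorem}\label{bits}
Given a problem in $\mathcal Q$ and rational numbers $\epsilon,\delta\in(0,1]$, one
can compute a rational $(\epsilon,\gamma)$-stationary point $x$ with
\[
F(x)\preceq^lF(0)+\delta e,\qquad
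\gamma=O\big(p^2mU^2\,\delta^{-1}\log(2U/\delta)\big).
\]
The computation is deterministic, and its bit complexity is polynomial in $U$,
$1/\epsilon$ and the binary length of the input.
\end{theorem}

\begin{proof}
We use a rounded variant of Algorithm \ref{algo} with the standard targets, the
logarithmic barrier and $A_b=I$. On $\Omega$ we have
$\frac12\|x\|^2-U\|x\|-U\le U+1$, so $\|x\|\le4U$. We may thus take $\rho=L=1$,
$G=5U$ and $\Delta=4U^2$. Put $Q=wm\lceil\log_2(2\Delta/\delta)\rceil$ and
$\zeta=\epsilon^2/(3200w^2\Gamma^2)$. At a rational point, the quantities
$\exp\varphi_b$, $\exp\varphi$, $u_b$ and $\eta_b^2$ are rational and can be
computed exactly in polynomial time.

Start at $z_0=(0,\delta/2)$. At the current point $z$, choose an active $a$. For
each $b\in N(a)$ with $z\in D_b$, form $z^b=z+u_b/(4+4\eta_b^2)$. By
\eqref{descent},
\[
\varphi_b(z^b)\le\varphi_b(z)-\tfrac1{16}\min\{\eta_b^2,1\}.
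\]
If no $b$ satisfies $\exp\varphi_b(z^b)\le(1-\zeta)\exp\varphi(z)$, stop. Then
\eqref{test} holds with $c=\frac1{16}$ and $d=2\zeta$. Also $\theta\ge\delta/4$ by
\eqref{range}. So Theorem \ref{certificate} and \eqref{domain} give the stated
properties.

Otherwise, move to such a point $z^b$ and round it as follows. The number
$\exp(-\varphi_b(z^b))$ is a product of $Q+wm$ factors, namely the slack components
and $Q$ copies of $\theta$. Each factor is at most $\Delta$, and the product is at
least $(\delta/2)^{Q+wm}$. So each factor is at least $\exp(-V)$. Each factor is
also $7U$-Lipschitz within distance $1$ of $z^b$. Round $z^b$ to a fixed dyadic
grid with an error of norm at most
\[
\frac{\zeta\exp(-V)}{28U(Q+wm)} .
\]
Every factor changes by a relative amount of at most $\zeta/(4(Q+wm))$, so
$\varphi_b$ grows by at most $\zeta/2$. Hence each move lowers $\varphi$ by at
least $\zeta/2$, and there are at most $2V/\zeta$ moves. Since $Q$ and $V$ are
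polynomially bounded, so is the binary length of every iterate.
\end{proof}

We now show that the tolerance $\delta$ and the factor $\delta^{-1}$ in $\gamma$
are both needed. Take a 3-CNF formula in $n-1\ge1$ variables, and identify its
literals with the linear forms $\pm\xi_r$, $r<n$. A point $x$ defines a truth
assignment in which variable $r$ is true if and only if $\xi_r>0$. Form groups
$C_1,\dots,C_w$ of linear forms as follows:
\begin{itemize}
\item for each clause, the group $\{\xi_n-\ell:\ \ell\text{ is a literal of the
clause}\}$;
\item for each $r<n$, the two groups $\{\xi_r-3\xi_n\}$ and $\{-\xi_r-3\xi_n\}$.
\end{itemize}
Let $m=2$, and let $F$ consist of the functions
\begin{equation}\label{sat}
f^{j,l}(x)=(7j,-7j)^\top+\big(\tfrac12\|x\|^2+l(x)\big)e,\qquad j\in[w],\ l\in C_j .
\end{equation}
This problem belongs to $\mathcal Q$ with $U=7w$.

\begin{theorem}\label{hard}
Let $F$ be given by \eqref{sat}, and let $0\le\epsilon\le1/(20n)$.
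\begin{enumerate}[(i)]
\item The origin is stationary if and only if the formula is unsatisfiable.
\item Suppose that the formula is satisfiable. Then every $x$ with
$F(x)\preceq^lF(0)$ and $\chi(x)\le\epsilon$ defines a satisfying assignment.
\item Suppose that the formula is satisfiable, $0<\delta\le1/(112n)$ and
$0\le\gamma\le1/(1200n\delta)$. Then every $(\epsilon,\gamma)$-stationary $x$ with
$F(x)\preceq^lF(0)+\delta e$ defines a satisfying assignment.
\end{enumerate}
Hence it is NP-hard to solve the subproblem \eqref{sub}, and it is NP-hard to find
a point as in (ii) or (iii).
\end{theorem}

\begin{proof}
The vectors $(7j,-7j)^\top$ are pairwise incomparable. So an element of $P_0$ is a
choice of one form from each group. If $\pi\in\{\pm1\}^{n-1}$ encodes a satisfying
assignment, put $h=(2\pi,1)$. Then $\|h\|^2\le4n$, and each group contains a form
with $l(h)\le-1$. Therefore
\begin{equation}\label{ray}
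\chi(0)\ge\frac1{2\sqrt n},\qquad F(th)+(t-2nt^2)e\preceq^lF(0)\quad(t\ge0).
\end{equation}

(i) One direction follows from \eqref{ray}. Conversely, suppose that $\chi(0)>0$.
Then at some $x$ every group contains a negative form. The singleton groups give
$\xi_n>0$, and each clause has a literal with $\ell(x)>\xi_n>0$. So the formula is
satisfiable.

For (ii) and (iii), let $0\le\delta\le1$ and $F(x)\preceq^lF(0)+\delta e$. For each
$j$, there are $j'$ and $l\in C_{j'}$ with
\[
7|j-j'|+\tfrac12\|x\|^2+l(x)\le\delta .
\]
All forms have norm at most $\sqrt{10}$, so $\frac12\|x\|^2+l(x)\ge-5$. Thus
$j'=j$, and every group contains a form with $l(x)\le\delta$. Suppose that the
assignment defined by $x$ violates a clause. All literals of that clause are then
nonpositive at $x$, so $\xi_n\le\delta$. The singleton groups give
$|\xi_r|\le3\xi_n+\delta$. Hence $|\xi_n|\le\delta$ and $|\xi_r|\le4\delta$, and
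every form is at least $-7\delta$ at $x$. We conclude that
\begin{equation}\label{near}
\|x\|\le4\delta\sqrt n,\qquad F(0)-7\delta e\preceq^lF(x).
\end{equation}

(ii) For $\delta=0$, \eqref{near} gives $x=0$. Then \eqref{ray} contradicts
$\chi(x)\le\epsilon$.

(iii) Take $t=28\delta$, so that $t-2nt^2\ge14\delta$. By \eqref{ray} and
\eqref{near}, $F(th)+7\delta e\preceq^lF(x)$ and $\|th-x\|\le60\delta\sqrt n$. Since
$x$ is $(\epsilon,\gamma)$-stationary, we obtain
\[
7\delta\le60\sqrt n\,\epsilon\delta+3600n\gamma\delta^2\le6\delta,
\]
which is a contradiction.

Finally, at the origin the objective of \eqref{sub} is
$\max_jl_j(h)+\frac12\|h\|^2$ with $l_j\in C_j$. Its optimal value is negative
exactly when $\chi(0)>0$. So solving \eqref{sub} decides satisfiability. So does
finding a point as in (ii) or (iii) and testing the assignment that it defines.
\end{proof}

Weakly minimal points are $(0,0)$-stationary. Part (iii) therefore also shows that
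it is NP-hard to find a global weakly minimal solution within the tolerance
$\delta$.

\section{Conclusion}\label{sec6}
We have given a barrier Newton method (Algorithm \ref{algo}) for set optimization
problems with finitely many vector-valued functions. It replaces the NP-hard
minimization over the partition set by at most $wp$ linear systems, which suffice
to certify approximate stationarity (Theorem \ref{certificate}). For this method
we established
\begin{enumerate}[(i)]
\item stationarity of all accumulation points and a polynomial bound on the work,
without regularity or convexity (Theorem \ref{main});
\item under strong convexity, convergence of the whole sequence to a strict local
minimal solution at a superlinear or quadratic rate (Theorem \ref{rates}), and
density of the limits in the stationary set (Proposition \ref{dense});
\item a global double logarithmic iteration bound for strongly convex $C^3$ data
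(Theorem \ref{loglog}); and
\item sharpness, unless $\mathrm P=\mathrm{NP}$, of the relation between $\gamma$
and $\delta$, up to a polynomial in the problem size and a logarithm of $1/\delta$
(Theorems \ref{bits} and \ref{hard}).
\end{enumerate}

The bound in (i) is polynomial in $p$ and $1/\epsilon$, while the bound in (iii) is
double logarithmic in $1/\epsilon$ and contains the factor $p^w$. We do not know
whether strongly convex problems admit a bound that is polynomial in both $p$ and
$\log(1/\epsilon)$. Other topics for future work are constrained problems, the
upper set less relation, and a numerical comparison with the methods based on the
partition set.

\end{document}
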